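# Learning Minimum-Depth Decision Trees: The Exponent Is Logarithmic in the Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree of minimum size or minimum depth for $n$ examples with $d$ real-valued features can be computed in $n^{2d+O(1)}$ time by dynamic programming. For size, an exponent almost linear in $d$ is known to be necessary under standard assumptions. For depth, it was open whether the exponent has to grow with $d$ at all. We determine the exponent for depth up to an additive constant. For every $\varepsilon>0$, a minimum-depth tree can be computed deterministically in $d^{O(d)}\cdot n^{\log_2 d+3+\varepsilon}$ time. Conversely, the problem is W[1]-hard for $d$, and the strong exponential time hypothesis excludes $O(n^{\log_2 d-\varepsilon})$ time for every sufficiently large fixed $d$. More generally, our algorithm finds a tree of depth $h$ in $O(d)^h$ times almost linear time. It is obtained by turning the recursive binary search used for threshold adjustment into a Helly-type theorem.

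## 1 Introduction

A decision tree labels an example by comparing its features with thresholds, one comparison at a time. The two standard measures of the simplicity of a tree are its *size*, the total number of cuts, and its *depth*, the largest number of cuts that one example passes. The depth bounds both the time needed for a prediction and the length of its explanation. Minimizing either measure over the trees that fit a training data set is NP-hard [19], and both problems have been studied with exact solvers [15] and in parameterized complexity [7, 9, 19]. Real-valued features are a particular obstacle for exact methods, because each such feature offers up to $n$ thresholds on $n$ examples [3, 18].

If the number $d$ of features is fixed, both problems are solvable in polynomial time. Dynamic programming over all axis-parallel boxes takes $n^{2d+O(1)}$ time; see Kobourov et al. [16] for size, and Vidal and Schiffer [20] for depth in the setting of reproducing a tree ensemble. For size, Kobourov et al. also proved W[1]-hardness for $d$ and excluded $f(d)\cdot n^{o(d/\log d)}$ time under the exponential time hypothesis (ETH). Their reduction relies on a budget for the total number of cuts and says nothing about depth. To our knowledge, neither hardness for $d$ nor an exponent $o(d)$ was known for depth. Since results usually transfer between the two measures [17], one might expect an almost linear exponent here too. How does the number of features really influence the complexity of minimizing the depth?

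We show that the exponent is $\log_2 d$, up to an additive constant and assuming the strong exponential time hypothesis (SETH); see Table 1. Hence the problem is unlikely to be fixed-parameter tractable for $d$, but its exponent is exponentially smaller than the one for size. The constant $\log_2 d+3$ is below $2d$ for every $d\ge3$.

The upper bound follows from an algorithm for a given depth $h$. With binary features, exhaustive search takes $O(d)^h\cdot n$ time. We achieve almost the same with arbitrary real-valued features. The exponent $h$ cannot be improved to $o(h)$ under the ETH, by the reduction from Hitting Set of Ordyniak and Szeider [19].

| | From known techniques | This paper |
|---|---|---|
| Time for $d$ and $h$ | $O(d\log n)^h\cdot dn$ [16, 19] | $((4+\varepsilon)d)^h\cdot(dn)^{1+o(1)}$ (Thm. 4.2) |
| Time for $d$ | $n^{2d+O(1)}$ [16, 20] | $d^{O(d)}\cdot n^{\log_2 d+3+\varepsilon}$ (Thm. 4.4) |
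| Hardness for $d$ | only for size [16] | W[1]-hard; no $f(d)\cdot n^{o(\log d)}$ under ETH (Thm. 5.4) |
| Under SETH | – | no $O(n^{\log_2 d-\varepsilon})$ for large fixed $d$ (Thm. 5.5) |

*Table 1: Computing a decision tree of depth $h$, or of minimum depth, for $n$ examples with $d$ features. Here $\varepsilon>0$ is any constant. The algorithms allow any number of classes, and the lower bounds hold for two classes.*

Our starting point is the work of Harviainen, Sommer, and Sorge [11] on improving a given tree by local search. To adjust thresholds, they move each threshold as far to the right as its left subtree permits and locate this position by recursive binary search [11, Thm. 4.4]. This technique goes back to Ordyniak and Szeider [19] and Kobourov et al. [16], and a related search appears in [20]. It loses a factor $\log n$ on every level. At depth $\log n$ this amounts to $n^{\log\log n}$, which is superpolynomial even for two features. Our hardness proofs borrow a second device from [11, Sec. 5] and its predecessor [12]: a value is stored in two features whose thresholds move in opposite directions.

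Section 2 fixes notation, Section 3 proves the structural results, Section 4 gives the algorithms, and Section 5 gives the lower bounds. The main technical points are the following.

**(1)** We show that a failed recursive binary search on $b$ levels has a certificate consisting of at most $(2d)^b$ sets, regardless of the number of thresholds. This lets us determine $b$ levels of the tree jointly and pay only one logarithmic factor for all of them. With $b=\Theta(\log\log n)$, the logarithmic factors become negligible and the joint search stays affordable. Two general principles behind this are known. First, small certificates yield learning with few equivalence queries; see Balcázar et al. [1] and, for the view via Helly numbers, Bousquet et al. [2]. Second, a slow but query-efficient method can be run on small blocks of a nested search. This was recently done for fixed points of contractions [5, 8], building on [4].

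**(2)** The reductions for $d$ in [11] use paths whose length is polynomial in the input. A minimum-depth tree has only about $\log n$ levels. We therefore let almost every level guess about $\log d$ bits through the choice of its feature, and we use the few remaining levels to save these bits in thresholds.

Proofs of statements marked with ★ are in the appendix.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. By $\log$ we mean the binary logarithm.

**Decision trees.** A *training data set* $(E,\lambda)$ consists of a set $E\subseteq\mathbb R^d$ of $n\ge1$ *examples* and a class $\lambda(e)$ for each $e\in E$. The value of $e$ in feature $i$ is $e[i]$. For $S\subseteq E$, let $S_\le[i,x]=\{e\in S: e[i]\le x\}$ and $S_>[i,x]=S\setminus S_\le[i,x]$.

A *decision tree* is a rooted ordered binary tree in which each inner node carries a *cut* $(i,x)$. The cut sends an example $e$ to the left child if $e[i]\le x$ and to the right child otherwise. The root has depth $0$, and the *depth* of the tree is the largest depth of a leaf. The tree is *complete* if all leaves have the same depth.

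A tree $T$ partitions every $S\subseteq E$ into its *leaf sets on $S$*, some of which may be empty. We say that $T$ *keeps $X\subseteq E$ together* if all examples of $X$ reach the same leaf. A set is *uniform* if it has no two examples of different classes. The tree *classifies* $(E,\lambda)$ if all its leaf sets on $E$ are uniform.

> **Minimum Decision Tree Depth (DTD)**
> *Input:* A training data set $(E,\lambda)$ and $h\in\mathbb N$.
> *Task:* Compute a decision tree of depth at most $h$ that classifies $(E,\lambda)$, or report that none exists.

In Sections 3 and 4 we assume that all values have been replaced by their ranks, which takes $O(dn\log n)$ time. The values then lie in $[D]$ for some $D\le n$, and thresholds from $[0,D]$ suffice. Let $\mathcal T_b$ be the set of complete trees of depth $b$ with such thresholds. Then $|\mathcal T_b|=(d(D+1))^{2^b-1}$. We abbreviate
$$\Lambda=\lceil\log(d(n+1))\rceil+2 .$$

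**Hereditary families.** A nonempty family $\mathcal F$ of subsets of $E$ is *hereditary* if it is closed under taking subsets. Let $\mathcal F^b$ consist of all $S\subseteq E$ for which some $T\in\mathcal T_b$ has all its leaf sets on $S$ in $\mathcal F$. We call such a tree a *witness* for $S\in\mathcal F^b$. By definition, $\mathcal F^0=\mathcal F$, each $\mathcal F^b$ is hereditary, and
$$\mathcal F^{a+b}=(\mathcal F^a)^b. \tag{1}$$
Let $\mathcal U$ be the hereditary family of uniform sets. Since a tree can be made complete by adding arbitrary cuts, DTD asks for a witness for $E\in\mathcal U^h$.

**Parameterized complexity.** We use the standard notions of fixed-parameter tractability, W[1]-hardness, and the ETH [6]. In Multicolored Clique we are given a graph whose vertices are partitioned into $\kappa$ classes of $\nu$ vertices each, and we ask for a clique with one vertex per class. This problem is W[1]-hard for $\kappa$. Under the ETH it has no $f(\kappa)\cdot\nu^{o(\kappa)}$-time algorithm for any computable $f$ [6].

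The SETH [13] asserts that for every $\delta>0$ there is a clause width for which satisfiability of $N$-variable CNF formulas cannot be decided in $O(2^{(1-\delta)N})$ time. By the sparsification lemma [14], it implies the following statement.

> **(S)** There is no $\delta>0$ such that, for every constant $C$, satisfiability of CNF formulas with $N$ variables and at most $CN$ clauses can be decided in $O(2^{(1-\delta)N})$ time.

## 3 From Threshold Adjustment to a Helly-Type Theorem

In this section we first restate the known binary search for hereditary families. We then examine what it proves when it fails.

**Recursive binary search.** Part 1 of the next lemma is the exchange argument of [11, 16, 19]. Part 2 is the basis of our improvement.

**Lemma 3.1.** *Let $\mathcal G$ be hereditary and $S\subseteq E$. For $i\in[d]$, let $x_i$ be the largest $x\in[0,D]$ with $S_\le[i,x]\in\mathcal G$.*

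1. *We have $S\in\mathcal G^1$ if and only if $S_>[i,x_i]\in\mathcal G$ for some $i$.*
2. *If $S\notin\mathcal G^1$, then for each $i$ neither $A_i=S_\le[i,x_i+1]$ nor $B_i=S_>[i,x_i]$ is in $\mathcal G$. Moreover, every cut in feature $i$ sends all of $A_i$ to the left or all of $B_i$ to the right.*

*Proof.* The number $x_i$ exists because $S_\le[i,0]=\emptyset\in\mathcal G$.

1. If $S_>[i,x_i]\in\mathcal G$, then the cut $(i,x_i)$ is a witness. Conversely, if the cut $(i,x)$ is a witness, then $x\le x_i$. Thus $S_>[i,x_i]$ is a subset of $S_>[i,x]\in\mathcal G$.

2. By Part 1, $B_i\notin\mathcal G$. In particular $B_i\ne\emptyset$, so $x_i<D$. The maximality of $x_i$ now gives $A_i\notin\mathcal G$. A cut $(i,x)$ sends all of $A_i$ to the left if $x\ge x_i+1$, and otherwise it sends all of $B_i$ to the right. ∎

**Proposition 3.2** (cf. [11, 16, 19])**.** *Let $\mathcal F$ be hereditary. We can decide whether $S\in\mathcal F^b$, and compute a witness if so, by testing at most $(d\Lambda)^b$ subsets of $S$ for membership in $\mathcal F$. The additional time is $O((d\Lambda)^b(|S|+1))$.*

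*Proof.* For $b=0$ one test suffices. For $b\ge1$, apply Lemma 3.1 with $\mathcal G=\mathcal F^{b-1}$. For each feature $i$, binary search finds $x_i$ with at most $\lceil\log(D+1)\rceil$ recursive calls. Two further calls look for witnesses for $S_\le[i,x_i]$ and $S_>[i,x_i]$. The recursion thus has depth $b$ and at most $d\Lambda$ calls per node. Preparing a call takes $O(|S|+1)$ time. ∎

**Small certificates.** The search makes logarithmically many calls per feature, but two sets per feature suffice to explain a negative answer.

**Theorem 3.3.** *Let $\mathcal F$ be hereditary and $S\notin\mathcal F^b$. Then there is a family $\mathcal C$ of at most $(2d)^b$ subsets of $S$ such that no member of $\mathcal C$ is in $\mathcal F$ and every tree in $\mathcal T_b$ keeps some member of $\mathcal C$ together.*

*Proof.* We use induction on $b$. For $b=0$, take $\mathcal C=\{S\}$.

For $b\ge1$, Lemma 3.1 with $\mathcal G=\mathcal F^{b-1}$ gives $2d$ sets $A_i,B_i\subseteq S$ outside $\mathcal F^{b-1}$. Apply the induction hypothesis to each of them, and let $\mathcal C$ be the union of the resulting families. Then $|\mathcal C|\le(2d)^b$.

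Consider $T\in\mathcal T_b$ and let $i$ be the feature of its root. One of $A_i$ and $B_i$ is sent entirely to one child of the root. The subtree at this child is in $\mathcal T_{b-1}$, so it keeps together a member of the family obtained for that set. Hence so does $T$. ∎

**Popular sets.** Helly-type theorems imply the existence of centerpoints, and the same argument applies to trees. Let $V\subseteq\mathcal T_b$ be nonempty. Call $X\subseteq E$ *popular for $V$* if at least $|V|/(2d)^b$ trees of $V$ keep $X$ together. The popular sets form a hereditary family $\mathcal P_V$.

**Corollary 3.4.** *For every nonempty $V\subseteq\mathcal T_b$ and every $S\subseteq E$, there is a tree in $\mathcal T_b$ all of whose leaf sets on $S$ are popular for $V$.*

*Proof.* Otherwise $S\notin(\mathcal P_V)^b$. Theorem 3.3 then gives at most $(2d)^b$ unpopular sets such that each tree of $V$ keeps one of them together. Each of these sets is kept together by fewer than $|V|/(2d)^b$ trees of $V$. Hence $|V|<|V|$, a contradiction. ∎

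The tree in Corollary 3.4 need not belong to $V$.

## 4 Algorithms for Minimum Decision Tree Depth

We first give the algorithm for a prescribed depth $h$. Bounding $h$ then yields the result for $d$ alone.

**The parameter $d+h$.** To decide whether $S\in\mathcal U^h$, we search for the top $b$ levels of the tree. We maintain a list $\mathcal X$ of subsets of $S$ that are known not to be in $\mathcal U^{h-b}$. The remaining candidates for the top levels are
$$V(\mathcal X)=\{T\in\mathcal T_b: T\text{ keeps no member of }\mathcal X\text{ together}\}.$$
We try a tree whose leaf sets are all popular for $V(\mathcal X)$. Either it extends to a solution, or one of its leaf sets eliminates a substantial fraction of the candidates. There are too many candidates to list, but we can count them in time that depends only polylogarithmically on $D$.

**Lemma 4.1 (★).** *Let $b,m\ge1$, and let $\mathcal X$ consist of $m$ nonempty sets, each given by its smallest and largest value in every feature. Then $|V(\mathcal X)|$ can be computed in $m\,(6dm)^b\,(2^b\Lambda)^{O(1)}$ time.*

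**Theorem 4.2.** *For every fixed $\varepsilon>0$, DTD can be solved in $((4+\varepsilon)d)^h\cdot(dn)^{1+o(1)}$ time.*

*Proof.* Set
$$b=\left\lceil\frac{\log\Lambda}{\log(1+\varepsilon/4)}\right\rceil,\qquad K=(2d)^b,\qquad M=(4d)^b\Lambda .$$
Then $\Lambda^{1/b}\le1+\varepsilon/4$. These numbers stay fixed throughout the recursion. We call $\mathrm{Solve}(E,h)$ from Algorithm 1.

> **Algorithm 1:** $\mathrm{Solve}(S,h')$
> *Input:* A nonempty set $S\subseteq E$ and $h'\in\mathbb N$.
> *Output:* A witness for $S\in\mathcal U^{h'}$, or **false** if there is none.
>
> 1. If $h'\le5b^2$, return the result of Proposition 3.2 for $\mathcal U$ and depth $h'$.
> 2. Set $\mathcal X=\emptyset$.
> 3. While $V(\mathcal X)\ne\emptyset$:
>    - (a) Using Proposition 3.2 for $\mathcal P_{V(\mathcal X)}$, compute $T\in\mathcal T_b$ whose leaf sets on $S$ are all popular for $V(\mathcal X)$.
>    - (b) Call $\mathrm{Solve}(X,h'-b)$ for each nonempty leaf set $X$ of $T$ on $S$.
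>    - (c) If no call returns **false**, attach the returned trees to the leaves of $T$, attach arbitrary trees from $\mathcal T_{h'-b}$ to its empty leaves, and return the result.
>    - (d) Otherwise, add to $\mathcal X$ one leaf set whose call returned **false**.
> 4. Return **false**.

**Number of rounds.** A *round* is one iteration of the loop. Step (a) always succeeds by Corollary 3.4. The set added in Step (d) is popular, so this step multiplies $|V(\mathcal X)|$ by at most $1-1/K$. Round $r+1$ can therefore start only if $(1-1/K)^r|\mathcal T_b|\ge1$. This implies
$$r\le K\ln|\mathcal T_b|\le K(2^b-1)\Lambda .$$
Each call thus has at most $K2^b\Lambda=M$ rounds.

**Correctness.** We use induction on $h'$. Step 1 is correct by Proposition 3.2, and a tree returned in Step (c) is a witness by the induction hypothesis. It remains to show that Step 4 is not reached if $S\in\mathcal U^{h'}$.

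In this case, (1) gives a tree $T^*\in\mathcal T_b$ whose leaf sets on $S$ are all in $\mathcal U^{h'-b}$. By induction, every member of $\mathcal X$ is a subset of $S$ outside $\mathcal U^{h'-b}$. As this family is hereditary, $T^*$ keeps no member of $\mathcal X$ together. Hence $T^*\in V(\mathcal X)$ at all times.

**Time for one call.** We claim that, apart from its recursive calls, $\mathrm{Solve}(S,h')$ takes at most
$$\Gamma\cdot d^{h'}|S|\text{ time, where }\Gamma=\Lambda^{O(b^2)}. \tag{2}$$
If $h'\le5b^2$, then Step 1 takes $O((d\Lambda)^{h'}|S|)$ time, and (2) holds.

Now let $h'>5b^2$. The empty set is always popular. A nonempty set $X\subseteq S$ is popular if and only if
$$K\cdot\bigl(|V(\mathcal X)|-|V(\mathcal X\cup\{X\})|\bigr)\ge|V(\mathcal X)| .$$
We compute the extreme values of $X$ in $O(d|S|)$ time, and we keep those of the members of $\mathcal X$ stored. Since $|V(\emptyset)|=|\mathcal T_b|$ is known, it remains to apply Lemma 4.1 with $m\le M+1\le d^b\Lambda^{O(b)}$. Hence one popularity test, and likewise one test of the loop condition, takes $d^{b^2+2b}\Lambda^{O(b^2)}|S|$ time.

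All rounds together perform $O(M(d\Lambda)^b)\le d^{2b}\Lambda^{O(b)}$ such tests, and the resulting bound also covers the remaining work. (Subtrees are attached by pointers, and one tree for all empty leaves takes $O(h')$ space if equal subtrees are shared. Such trees can be prepared once in advance.) Since $b^2+4b\le5b^2<h'$, we obtain (2).

**Total time.** The calls on level $\ell$ of the recursion have depth parameter $h-\ell b$, so $\ell\le h/b$. The sets passed on in one round partition $S$. Hence the sets of all calls on level $\ell$ have total size at most $M^\ell n$. By (2), the total time is at most
$$\sum_{0\le\ell\le h/b}\Gamma\,d^{h-\ell b}M^\ell n=\Gamma n d^h\sum_{0\le\ell\le h/b}(4^b\Lambda)^\ell\le2\Gamma n\bigl(4d\Lambda^{1/b}\bigr)^h\le2\Gamma n\bigl((4+\varepsilon)d\bigr)^h .$$
Finally, $b=O(\log\Lambda)$ gives $\Gamma=2^{O(\log^3\Lambda)}=(dn)^{o(1)}$. ∎

The proof uses only that $\mathcal U$ is hereditary and can be tested in linear time. It therefore also applies if each leaf may misclassify a prescribed number of examples, or if the labels are real numbers and each leaf must predict them up to a prescribed error.

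**The parameter $d$.** The following depth bound is a standard consequence of the alphabetic codes of Gilbert and Moore [10].

**Lemma 4.3 (★).** *If some decision tree classifies $(E,\lambda)$, then one of depth at most $\log n+2d$ does.*

**Theorem 4.4.** *For every fixed $\varepsilon>0$, a minimum-depth decision tree that classifies a given training data set can be computed in $d^{O(d)}\cdot n^{\log d+3+\varepsilon}$ time.*

*Proof.* Apply Theorem 4.2 for $h=0,1,\dots,\lfloor\log n+2d\rfloor$ until a tree is found. This suffices by Lemma 4.3. The time bounds form a geometric series whose sum is at most
$$O\Bigl(((4+\varepsilon)d)^{2d}\cdot n^{\log d+\log(4+\varepsilon)}\cdot(dn)^{1+o(1)}\Bigr).$$
The claim follows from $\log(4+\varepsilon)\le2+\varepsilon/2$. ∎

## 5 Matching Hardness Results

We now show that the term $\log d$ in Theorem 4.4 is necessary, including its leading constant. First, we express a one-player game as a DTD instance. Second, we simulate nondeterministic programs in this game. The two lower bounds then follow by writing suitable programs.

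**A peeling game.** An instance of the *peeling game* consists of positive integers $m$, $H$, and $W$ and a set of *tokens*. Each token $p$ has a *type* in $[H+1]$ and a value $p[i]\in\mathbb Z\cup\{\infty\}$ in each feature $i\in[m]$.

A *play* has $H$ *stages*. In stage $j$, the player either passes or makes a *move* $(i,\theta)$, where $i\in[m]$ and $\theta$ is an integer with $jW\le\theta<(j+1)W$. The move *collects* every remaining token $p$ with $p[i]\le\theta$. The tokens that remain at the end count as collected in stage $H+1$. The play *wins* if no token is collected in the stage that equals its type.

**Lemma 5.1.** *From a peeling game with $\tau$ tokens one can construct a DTD instance with two classes, $m+2$ features, and at most $2^{H+2}+\tau$ examples that has a solution if and only if there is a winning play.*

*Proof.* The idea is to add so many examples that every cut has to halve them. The rightmost path of the tree then behaves like a play.

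**Construction.** Set $h=H+2$. We use the $m$ features of the game and two further features $y$ and $z$. The symbol $\infty$ stands for a sufficiently large integer.

Create *chain examples* $e_1,\dots,e_{2^h}$. Those with odd index are red. Those with even index are blue and are called *anchors*. Split the chain into consecutive segments $G_1,\dots,G_{H+1}$ with $|G_j|=2^{h-j}$ for $j\in[H]$ and $|G_{H+1}|=4$. Each segment consists of at least two consecutive pairs, and each pair is a red example followed by an anchor. For $e_a\in G_j$ set
$$e_a[i]=jW\ \ (i\in[m]),\qquad e_a[z]=a,\qquad e_a[y]=\begin{cases}2j-1&\text{if $e_a$ is the first example of $G_j$,}\\ 2j&\text{otherwise.}\end{cases}$$
Let $\rho_j$ be the third example of $G_j$, which is red. A token $p$ of type $j$ becomes a blue example with its given values in the features of the game, with $p[z]=\rho_j[z]$, and with $p[y]=\infty$.

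Every feature is nondecreasing along the chain. Hence the chain examples that reach any node of any tree are consecutive.

**Correctness.** $(\Rightarrow)$ Given a winning play, create a path of $H$ cuts, each the right child of the previous one. The $j$th cut is the move of stage $j$, or $(y,2j)$ if the player passes. Let $u_j$ be the left child of the $j$th cut, and let $u_{H+1}$ be the right child of the last cut. Then $u_j$ is reached exactly by $G_j$ and the tokens collected in stage $j$. None of these tokens has type $j$.

Below $u_j$ there are $\log|G_j|$ levels left. We use all but the last of them to separate the pairs of $G_j$ from each other by cuts in $z$. Tokens of type less than $j$ end up with the first pair. Tokens of type greater than $j$ end up with the last pair, which is a different pair.

On the last level, we split the first pair by the cut $(y,2j-1)$. We split every other pair by a cut in $z$ at the value of its red example. In both cases the red example is alone in the left leaf, and the right leaf contains only blue examples. Thus the tree is a solution.

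$(\Leftarrow)$ Let $T$ be a solution. We may assume that $T$ is complete and has depth $h$.

*Step 1: Every cut at depth at most $h-2$ halves the anchors that reach it.* Suppose that a node at depth $h-1$ is reached by two anchors. Then it is reached by three consecutive chain examples, which are blue, red, and blue. One cut cannot classify these. So each of the $2^{h-1}$ nodes at depth $h-1$ is reached by at most one anchor. As there are $2^{h-1}$ anchors, each such node is reached by exactly one, and the claim follows.

Let $v_1,\dots,v_{H+1}$ be the first nodes of the rightmost path of $T$, where $v_1$ is the root. Let $u_j$ be the left child of $v_j$ for $j\in[H]$, and let $u_{H+1}=v_{H+1}$. Every cut sends a prefix of its anchors to the left. By Step 1 and induction, the anchors at $v_j$ are those of $G_j\cup\dots\cup G_{H+1}$, and the anchors at $u_j$ are those of $G_j$. Since $\rho_j$ lies between two anchors of $G_j$, it reaches $u_j$ as well.

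*Step 2: No token of type $j$ reaches $u_j$.* Follow $\rho_j$ from $u_j$ to its leaf. Each cut on this path at depth at most $h-2$ separates two anchors of $G_j$. The cut at depth $h-1$ separates $\rho_j$ from an anchor of $G_j$. But $\rho_j$ and the anchors of $G_j$ agree in all features except $z$. Hence all cuts on the path are in $z$. A token of type $j$ at $u_j$ would therefore reach the same leaf as the red example $\rho_j$, which is impossible.

*Step 3: The play.* If the cut $(i,x)$ at $v_j$ has $i\in[m]$, then it separates the values $jW$ and $(j+1)W$. In this case we make the move $(i,\lfloor x\rfloor)$ in stage $j$. If the cut is in $y$ or $z$, we pass.

Suppose that a token $p$ of type $j$ is collected in stage $j$. Then $p$ goes right at each $v_{j'}$ with $j'<j$:

- at a cut in a feature of the game, because $p$ is not collected in stage $j'$;
- at a cut in $y$ or $z$, because $\rho_j$ goes right, $p[y]\ge\rho_j[y]$, and $p[z]=\rho_j[z]$.

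So $p$ reaches $v_j$. If $j\le H$, it goes left there because it is collected. In either case $p$ reaches $u_j$, contradicting Step 2. Hence the play wins. ∎

**Simulating programs.** Fix integers $W\ge2$ and $1\le L\le q$. Let $\Sigma$ be the set of sequences of $L$ distinct elements of $[q]$. For $\sigma\in\Sigma$, let $\mathrm{pos}_\sigma(i)$ be the position of $i$ in $\sigma$, or $0$ if $i$ does not occur in $\sigma$.

A *program* has $k$ registers with values in $[0,W-1]$ and a nonempty list of instructions, which are executed in order. An instruction has a *target* register, at most two *source* registers, and a function $\varphi$ given as a table. The sources differ from the target and have been targets of earlier instructions. There are two kinds of instructions.

- A *compute instruction* applies $\varphi$ to the values of the sources and writes the result to the target.
- A *guess instruction* nondeterministically picks $\sigma\in\Sigma$, applies $\varphi$ to $\sigma$ and the values of the sources, and writes the result to the target.

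An element of the domain of $\varphi$ is an *argument*. The program *accepts* if, for some choice of guesses, its last instruction writes a nonzero value.

**Lemma 5.2.** *From a program with $g$ guess and $c$ compute instructions one can construct a peeling game with $m=q+2k$ features, $H=g(L+2)+2c$ stages, and at most $H(m+W^2|\Sigma|)+1$ tokens that has a winning play if and only if the program accepts.*

*Proof.* **Construction.** The features are the *selectors* $1,\dots,q$ and two features $r^<$ and $r^>$ for each register $r$. The instructions receive consecutive stages in their order. A guess instruction starts with $L$ *selection stages*, in which the selectors are *permitted*. Every instruction ends with two *writing stages* $j$ and $j+1$. If its target is $r$, then only $r^<$ is permitted in stage $j$ and only $r^>$ in stage $j+1$.

The intended way to write a value $a$ is to make the moves $(r^<,\theta_j^<(a))$ and $(r^>,\theta_j^>(a))$, where
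$$\theta_j^<(a)=jW+a,\qquad\theta_j^>(a)=(j+2)W-1-a .$$
These thresholds are legal in stages $j$ and $j+1$, respectively.

There are three kinds of tokens. All values not mentioned are $\infty$.

*Guards.* For each stage $j\in[H]$ and each feature $i$ not permitted in it, there is a token $p$ of type $j$ with $p[i]=jW$.

*Table tokens.* Consider an instruction with target $r$ and writing stages $j$ and $j+1$. For each argument $\alpha$, there is a token $p_\alpha^<$ of type $j$ and a token $p_\alpha^>$ of type $j+1$, with
$$p_\alpha^<[r^<]=\theta_j^<(\varphi(\alpha))+1,\qquad p_\alpha^>[r^>]=\theta_j^>(\varphi(\alpha))+1 .$$
In addition, both tokens $p\in\{p_\alpha^<,p_\alpha^>\}$ have the following values.

- Let $s$ be a source to which $\alpha$ assigns the value $a$. Let $j'$ and $j'+1$ be the writing stages of the latest earlier instruction with target $s$. Then $p[s^<]=\theta_{j'}^<(a)+1$ and $p[s^>]=\theta_{j'}^>(a)+1$.
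- If $\alpha$ contains a guess $\sigma$ and the selection stages are $j_0+1,\dots,j_0+L$, then $p[i]=(j_0+\mathrm{pos}_\sigma(i)+1)W$ for every selector $i$.

*The final token.* It has type $H+1$ and value $\theta_{H-1}^<(1)$ in feature $r^<$, where $r$ is the target of the last instruction.

Each type in $[H]$ has at most $m$ guards and at most $W^2|\Sigma|$ table tokens, which gives the claimed number of tokens.

**Correctness.** $(\Rightarrow)$ Fix an accepting run. For a guess $\sigma$, make the move $(\sigma_l,(j_0+l)W)$ in selection stage $j_0+l$, for each $l\in[L]$. In the writing stages, write the values of the run in the intended way.

All moves use permitted features, so no guard is collected in the stage of its type. The final token is collected in stage $H-1$. It remains to consider the table tokens. Take an instruction with writing stages $j$ and $j+1$, and let $\alpha$ be its argument in the run. The tokens of $\alpha$ exceed the thresholds in the stages of their types by one, so they are not collected there.

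Let $p$ be a token of an argument $\alpha'\ne\alpha$. We show that $p$ is collected before stage $j$.

Suppose first that a source $s$ has value $a$ in $\alpha$ and value $a'\ne a$ in $\alpha'$. If $a'<a$, then $p[s^<]\le\theta_{j'}^<(a)$. If $a'>a$, then $p[s^>]\le\theta_{j'}^>(a)$. So $p$ is collected by stage $j'+1$.

Otherwise, $\alpha$ and $\alpha'$ have different guesses $\sigma$ and $\sigma'$. Let $l$ be the last position in which these differ, and let $i=\sigma_l$. Then $i$ does not occur in $\sigma'$ at position $l$ or later, so $\mathrm{pos}_{\sigma'}(i)<l$. Hence $p[i]\le(j_0+l)W$, and $p$ is collected by stage $j_0+l$.

Thus the play wins.

$(\Leftarrow)$ Fix a winning play. A guard of type $j$ cannot be collected before stage $j$, and any move in its feature in stage $j$ would collect it. Hence all moves use permitted features.

We define a guess $\sigma$ for each guess instruction. Place each selector used in its selection stages at the position of its last use in these stages. Fill the remaining positions with distinct unused selectors, which is possible because $L\le q$. Consider the run of the program with these guesses.

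We claim the following. *If an instruction with writing stages $j$ and $j+1$ writes $a$ in this run, then a move in stage $j$ has threshold at most $\theta_j^<(a)$, and a move in stage $j+1$ has threshold at most $\theta_j^>(a)$.*

We use induction over the instructions. Let $r$ be the target and $\alpha$ the argument of the instruction in the run, so $a=\varphi(\alpha)$. Let $p\in\{p_\alpha^<,p_\alpha^>\}$. We check that no move before the stage of its type collects $p$, by going through the features in which $p$ is finite.

- Let $s$ be a source, last written in stages $j'$ and $j'+1$. Moves in $s^<$ and $s^>$ in these two stages have thresholds below the values of $p$ by the induction hypothesis. Earlier moves have thresholds below $j'W$. These features are not permitted in stages $j'+2,\dots,j+1$.
- If the instruction has a guess $\sigma$, then all moves so far in a selector $i$ were made in stages up to $j_0+\mathrm{pos}_\sigma(i)$. Their thresholds are below $p[i]$.
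- Moves before stage $j$ have thresholds below $jW<p_\alpha^<[r^<]$. Moves before stage $j+1$ have thresholds below $(j+1)W<p_\alpha^>[r^>]$.

So $p$ is still present in the stage of its type. Since the play wins, $p$ is not collected in that stage. For the two choices of $p$, this gives exactly the two claimed bounds.

Finally, let $r$ be the target of the last instruction. The final token must be collected by a move in $r^<$ with threshold at least $\theta_{H-1}^<(1)$. Such a move is possible only in stage $H-1$. By the claim, the last instruction writes a nonzero value, so the program accepts. ∎

Both constructions only list their tokens and examples. Combining them gives the following.

**Corollary 5.3.** *Let a program have $g$ guess and $c$ compute instructions, and let $H=g(L+2)+2c$. There is a DTD instance with two classes,*
$$d=q+2k+2\text{ features, and at most }\bar n=2^{H+2}+H(d+W^2|\Sigma|)+1\text{ examples}$$
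*that has a solution if and only if the program accepts. Given the tables, it can be constructed in $d\,\bar n\,(\log\bar n)^{O(1)}$ time.*

In both applications we choose $W=|\Sigma|^P$ for an integer $P\ge1$. We use $\kappa$ *main registers* and four auxiliary registers, so $k=\kappa+4$.

Two auxiliary registers are *scratch registers*. Using them alternately as source and target, we can update an intermediate result repeatedly. In particular, $P$ guess instructions can load an arbitrary value into a main register. For this we identify $\Sigma$ with the digits in base $|\Sigma|$ and let each instruction append one guessed digit, with the last one writing to the main register.

The other two auxiliary registers alternately hold the *flag*, which is the conjunction of all tests performed so far. Table entries for arguments that cannot occur are set to $0$.

**The parameter $d$.** For W[1]-hardness, guesses of length one suffice.

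**Theorem 5.4.** *DTD is W[1]-hard for $d$, even with two classes. Under the ETH, it cannot be solved in $f(d)\cdot n^{o(\log d)}$ time for any computable function $f$.*

*Proof.* We reduce from Multicolored Clique with $\kappa\ge2$ classes of $\nu\ge2$ vertices each. Set $L=1$, $q=2^\kappa$, and $P=\lceil(\log\nu)/\kappa\rceil$. Then $W=q^P$ satisfies $\nu\le W\le2^\kappa\nu$. Number the vertices of each class by $[0,\nu-1]$.

The program first loads an arbitrary value into each main register. For each pair of classes, one compute instruction then tests whether the two registers hold the numbers of adjacent vertices, and another one updates the flag. The program accepts if and only if there is a multicolored clique.

We have $g=\kappa P\le\log\nu+\kappa$ and $c\le\kappa^2$, so $H\le3\log\nu+O(\kappa^2)$. Corollary 5.3 gives an instance with $d=2^\kappa+2\kappa+10$ and $n\le2^{O(\kappa^2)}\nu^3$. This is a parameterized reduction. As $\log d=\Theta(\kappa)$, an $f(d)\cdot n^{o(\log d)}$-time algorithm would solve Multicolored Clique in $f'(\kappa)\cdot\nu^{o(\kappa)}$ time for a computable $f'$. ∎

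**The exponent for fixed $d$.** Each stage doubles the number of chain examples. To obtain the right leading constant, we use long guesses, so that almost all stages are selection stages.

**Theorem 5.5.** *For every $\varepsilon>0$ there is a $d_0$ such that the following holds for every fixed $d\ge d_0$. Unless the SETH fails, DTD with $d$ features and two classes cannot be solved in $O(n^{\log d-\varepsilon})$ time.*

*Proof.* We may assume $\varepsilon\le1$. Set
$$\kappa=2\lceil\log d\rceil,\qquad q=d-2\kappa-10,\qquad L=\lceil\sqrt d\,\rceil,\qquad\gamma=\frac{\log|\Sigma|}{L+2}.$$
Then $q+2k+2=d$. For large $d$ we have $L<q$ and $(q-L)^L\le|\Sigma|\le d^L$. Since $q-L=d-O(\sqrt d)$, it follows that
$$\log d-O\!\left(\frac{\log d}{\sqrt d}\right)\le\gamma<\log d .$$
Choose $d_0$ such that $L<q$ and $\gamma>\max\{1,\log d-\varepsilon/2\}$ for all $d\ge d_0$, and fix $d\ge d_0$.

**Construction.** Consider a CNF formula with $N$ variables and at least one but at most $CN$ clauses. From now on, constants hidden in the $O$-notation may depend on $C$ and $d$.

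Let $w=\lceil N/\kappa\rceil$ and $P=\lceil w/\log|\Sigma|\rceil$. Then $W=|\Sigma|^P$ satisfies $2^w\le W\le|\Sigma|\,2^w$. Split the variables into $\kappa$ groups of at most $w$ variables, and split the clauses into $O(1)$ batches of at most $w$ clauses.

The program loads an arbitrary value into each main register. The $w$ lowest bits of the $i$th main register encode an assignment to the $i$th group.

For each batch, the program then computes the set of satisfied clauses of the batch, encoded with $w$ bits. This takes $\kappa$ compute instructions on the scratch registers, the $i$th of which adds the clauses satisfied by the assignment to the $i$th group. One more instruction tests whether the set is the whole batch and updates the flag.

The program accepts if and only if the formula is satisfiable. Each table entry can be computed in $N^{O(1)}$ time.

**Lower bound.** We have $g=\kappa P\le N/\log|\Sigma|+O(1)$ and $c=O(1)$. Hence $H\le N/\gamma+O(1)$. Moreover, $W^2=O(2^{2N/\kappa})=O(2^{N/\log d})$. Since $\gamma<\log d$, the term $2^{H+2}$ and the number of tokens in Corollary 5.3 are both $O(2^{N/\gamma})$. We obtain an instance with $n=O(2^{N/\gamma})$ examples in $2^{N/\gamma}N^{O(1)}$ time.

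Suppose that DTD with $d$ features can be solved in $O(n^{\log d-\varepsilon})$ time, and hence in $O(n^{\gamma-\varepsilon/2})$ time. Then satisfiability of the formula can be decided in
$$O\bigl(2^{(1-\varepsilon/(2\gamma))N}\bigr)+2^{N/\gamma}N^{O(1)}$$
time. Both $1-\varepsilon/(2\gamma)$ and $1/\gamma$ are less than $1$ and do not depend on $C$. This contradicts (S). ∎

## 6 Outlook

Under the SETH, the best exponent for computing minimum-depth decision trees with $d$ features lies between $\log d-o(1)$ and $\log d+3$, where $o(1)$ refers to growing $d$. Together with the lower bound of Kobourov et al. [16], this shows that size and depth behave very differently with respect to the number of features.

Several questions remain. Can the additive gap of three be closed? This might require a base smaller than $4d$ in Theorem 4.2. Our hard instances contain many examples that share a value in some feature, and we do not know whether the same lower bound holds if all values are distinct. We also do not know whether a logarithmic exponent is possible when the input includes a budget on the total number of errors, since the subtrees then compete for this budget.

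Finally, our algorithm is not designed for practice. It coincides with plain binary search up to depth $5b^2$, and its subpolynomial factor is large. Still, a single subproblem without a solution can exclude a whole fraction of the choices for several levels at once. It would be interesting to test whether a sampled version of the popularity rule can guide branch-and-bound solvers for real-valued features [3, 18].

## Appendix

### A.1 Proof of Lemma 4.1

Let $\mathcal X=\{X_1,\dots,X_m\}$. For $J\subseteq[m]$ and $a\in[0,b]$, let $Z_a(J)$ be the number of trees in $\mathcal T_a$ that keep no $X_j$ with $j\in J$ together. We need $Z_b([m])$.

We have $Z_0(\emptyset)=1$ and $Z_0(J)=0$ for $J\ne\emptyset$. Now consider a root cut $(i,x)$. A set that is split by this cut imposes no further condition. Any other set goes entirely to one child and must be split by the subtree at that child. Hence
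$$Z_a(J)=\sum_{i\in[d]}\ \sum_{x\in[0,D]}Z_{a-1}\Bigl(\bigl\{j\in J:\max_{e\in X_j}e[i]\le x\bigr\}\Bigr)\cdot Z_{a-1}\Bigl(\bigl\{j\in J:\min_{e\in X_j}e[i]>x\bigr\}\Bigr).$$
For fixed $i$, the at most $2m$ extreme values divide $[0,D]$ into at most $2m+1$ intervals on which both index sets are constant. We evaluate one product per interval and multiply it by the number of thresholds in the interval.

The recursion has depth $b$ and makes at most $2d(2m+1)\le6dm$ calls per node, so it has $O((6dm)^b)$ nodes. The intervals can be computed once in advance, and forming an index set takes $O(m)$ time. All numbers are at most $|\mathcal T_b|$ and thus have $O(2^b\Lambda)$ bits. This gives the claimed time. ∎

### A.2 Proof of Lemma 4.3

Let $S\subseteq E$ be nonempty and let $i$ be a feature. Group the examples of $S$ by their value in feature $i$, obtaining $S_1,\dots,S_t$ in ascending order. We first construct a tree that separates these groups and puts $S_j$ at depth at most $\log(|S|/|S_j|)+2$.

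Divide $[0,1)$ into consecutive intervals of lengths $|S_1|/|S|,\dots,|S_t|/|S|$, and let $\mu_j$ be the midpoint of the $j$th interval. Starting from $[0,1)$, recursively bisect every interval that contains at least two midpoints. The midpoints are ordered like the values, so each bisection corresponds to a cut in feature $i$. All other midpoints have distance more than $|S_j|/(2|S|)$ from $\mu_j$. Hence $\mu_j$ is alone after at most $\lceil\log(2|S|/|S_j|)\rceil\le\log(|S|/|S_j|)+2$ bisections.

Apply this construction to $E$ and feature $1$, then to each resulting group and feature $2$, and so on. An example passes through groups $E=E_0\supseteq E_1\supseteq\dots\supseteq E_d$ and reaches a leaf of depth at most
$$\sum_{i=1}^d\left(\log\frac{|E_{i-1}|}{|E_i|}+2\right)\le\log n+2d .$$
Every inner node is reached by some example, so the same bound holds for the depth of the tree. Examples in the same leaf agree in all features, and no tree can separate them. Thus this tree classifies $(E,\lambda)$ if any tree does. ∎
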